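# Convex Partial Correlation Penalties for Pseudo-Likelihood Graphical Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-likelihood methods estimate partial correlation graphs without a Gaussian assumption and without matrix inversion. The natural penalty for this task, the $\ell_1$-norm of the partial correlations, is not convex, and CONCORD was introduced as a convex substitute. We first show that the substitution changes the target. For every connected graph and almost every precision matrix on it, CONCORD with a vanishing penalty eventually selects the complete graph. We then show that partial correlations can be penalized convexly, by moving the penalty inside the logarithm of the pseudo-likelihood. The resulting program does not depend on the units of the variables. It is equivalent to a Bellman equation, and it is solved by a globally convergent sequence of parallel lasso regressions. For sub-Gaussian data, it estimates every partial correlation with error of order $\sqrt{\log p/n}+(\alpha m\log p+h)/n$. Here $h$ eigenvalues of the normalized precision matrix may be arbitrarily small, the others are at least $1/\alpha$, and $m$ is at most linear in the number of edges and triangles at a vertex. In this class, nodewise lasso methods on standardized data can need nearly $p$ samples where ours needs $O(\log p)$. We also give a jointly convex version over symmetric matrices.

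## 1 Introduction

### 1.1 Background

Let the rows of $\mathbf Y\in\mathbb R^{n\times p}$, $p\ge3$, be independent copies of a centered vector $X$ with covariance $\Sigma\succ0$. Put $\Theta=\Sigma^{-1}$, $S=\mathbf Y^T\mathbf Y/n$ and $\|v\|_M=(v^TMv)^{1/2}$. Rows of matrices are written $\theta_i,\omega_i$, and so on. The normalized precision matrix $R$ has entries
$$r_{ij}=\theta_{ij}/\sqrt{\theta_{ii}\theta_{jj}}.$$
For $i\ne j$, the partial correlation is $-r_{ij}$. The nonzero entries form the partial correlation graph, which does not depend on the units of measurement.

The SPACE method [1] penalizes partial correlations directly. With residual precisions as weights, its objective over symmetric $\Gamma$ with positive diagonal is (see [2])
$$
\sum_i\frac{\|\gamma_i\|_S^2}{2\gamma_{ii}}+P_{\rm spc}(\Gamma),\qquad
P_{\rm spc}(\Gamma)=-\frac12\sum_i\log\gamma_{ii}+\lambda\sum_{i\ne j}\frac{|\gamma_{ij}|}{\sqrt{\gamma_{ii}\gamma_{jj}}}. \tag{1}
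$$
This is convex at $\lambda=0$ [3], but the penalty destroys convexity. The partial correlation graphical lasso [4] has the same difficulty. For generic data with $n<p$, (1) is also unbounded below along multiples of the projector onto $\ker S$. Convex methods therefore penalize entries in fixed units, usually after standardizing by the marginal variances.

### 1.2 What the CONCORD method estimates

Khare, Oh and Rajaratnam [2] replaced (1) by the convex objective
$$
Q_{\rm con}(\Omega)=\frac12\sum_i\|\omega_i\|_S^2-\sum_i\log\omega_{ii}+\lambda\sum_{i\ne j}|\omega_{ij}|,\qquad\Omega=\Omega^T.
$$
Oh, Dalal, Khare and Rajaratnam [5] made it scalable with proximal gradient methods. The consistency theorem in [2] assumes a separate, accurate estimate of the diagonal. Lee et al. [6] observed that the population minimizer is generally not $\Theta$, and considered it unlikely to have the same zeros. We confirm this in a strong form.

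**Theorem 1.1.** *Let $G$ be a connected graph on $p$ vertices. For Lebesgue-almost every $\Theta\succ0$ supported on $G$, every centered distribution with covariance $\Theta^{-1}$, and every sequence $\lambda_n\to0$, CONCORD almost surely selects the complete graph for all large $n$. The same holds if the data are first standardized.*

The proof is in Supplemental section A.

### 1.3 Contribution and related work

We give convex objectives that retain the partial correlation penalty. To our knowledge, they are the first. The main result, Theorem 3.3, shows that this also has a statistical benefit: the error bound does not involve the condition number of $\Sigma$, and is unaffected by the size of the $h$ smallest eigenvalues of $R$.

The usual theory of nodewise regression [7, 8, 9] assumes a bounded spectrum. Guarantees without this assumption are known for exhaustive search [10] and for attractive and walk-summable Gaussian models [11]. The closest work is the rescaled lasso of Kelner, Koehler, Meka and Rohatgi [12]. They introduced the idea of iteratively lowering the scales of covariates to cope with a few strong factors. For Gaussian graphs of degree $d$ and minimum edge strength $\kappa$, thresholding their regressions needs about $(\alpha d^2+h)/\kappa^2$ samples, up to logarithms. We obtain
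$$
n\ \gtrsim\ \frac{\log p}{\kappa^2}+\frac{\alpha m\log p+h}{\kappa} \tag{2}
$$
for all sub-Gaussian distributions, from one convex program. Here $m\le(d+1)^2$ always, and $m\le3d+1$ on triangle-free graphs.

We use several known ideas: the row parametrization of ACCORD [6], the square-root lasso [13], the convex programming form of a Bellman equation [14], and the debiasing of nodewise regressions [9, 15]. Convex optimization over the weights of an $\ell_1$-norm also appears in Juditsky and Nemirovski's work on verifiable recovery conditions [16].

## 2 Partial correlation penalties using convex programs

### 2.1 Moving the penalty inside the logarithm

For $\lambda>0$ and a matrix $\Omega\in\mathbb R^{p\times p}$, not necessarily symmetric, define
$$
Q(\Omega)=\sum_i\|\omega_i\|_S-\sum_j\log t_j(\Omega),\qquad
t_j(\Omega)=\omega_{jj}-\lambda\sum_{i\ne j}|\omega_{ij}|, \tag{3}
$$
on the set where all $t_j>0$. The loss acts on rows and the penalty acts on columns. Each $t_j$ is concave, so $Q$ is convex. Multiplying variable $j$ by $c>0$ and dividing column $j$ of $\Omega$ by $c$ changes $Q$ only by a constant.

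When $\lambda=0$ and $S=\Sigma$, the minimizer is $\omega_{ij}=\theta_{ij}/\sqrt{\theta_{ii}}$, so that $\omega_{ij}/\omega_{jj}=r_{ij}$. Moreover,
$$
-\log t_j=-\log\omega_{jj}-\log\Big(1-\lambda\sum_{i\ne j}\frac{|\omega_{ij}|}{\omega_{jj}}\Big).
$$
Thus the penalty is a function of the partial correlations alone. To first order it is $\lambda$ times their $\ell_1$-norm.

### 2.2 The algorithm

For $\sigma\in[0,\infty)^p$, let
$$
T_i(\sigma)=\min_{b\in\mathbb R^p:\ b_i=1}\Big\{\|b\|_S+\lambda\sum_{j\ne i}\sigma_j|b_j|\Big\}. \tag{4}
$$
This is the value of a weighted square-root lasso regression of variable $i$ on the others. The minimum is attained, since it is that of a seminorm on an affine space.

> **Algorithm 1**
>
> *Input:* $S$ and $\lambda$.
>
> *Initialize:* $\sigma^{(0)}_j=\sqrt{s_{jj}}$.
>
> *Iterate:* $\sigma^{(k+1)}=T(\sigma^{(k)})$.
>
> *Output:* at the final $\sigma$, take minimizers $b_1,\dots,b_p\in\mathbb R^p$ of the $p$ problems (4). Put $\nu_i=\|b_i\|_S^2$ and
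> $$\hat r_{ij}=\frac{\nu_jb_{ij}+\nu_ib_{ji}-b_i^TSb_j}{\sqrt{\nu_i\nu_j}}. \tag{5}$$

The output is symmetric and does not depend on the units. A graph is selected by thresholding it.

SPACE also alternates between regressions and scales, and its iteration can cycle [2]. It sets each scale to the residual norm. Algorithm 1 sets it to the residual norm plus the penalty paid, which makes the update monotone and concave.

### 2.3 A symmetric formulation

Symmetry can also be imposed in the program itself. For symmetric $\Gamma$ with positive diagonal, put
$$
P(\Gamma)=\sup_{\sigma>0}\Big\{\sum_i\Big[\log\sigma_i+\frac{1-\sigma_i^2\gamma_{ii}}2\Big]+\lambda\sum_{i\ne j}\sigma_i\sigma_j|\gamma_{ij}|\Big\}, \tag{6}
$$
and
$$Q_{\rm sym}(\Gamma)=\sum_i\frac{\|\gamma_i\|_S^2}{2\gamma_{ii}}+P(\Gamma).$$
The expression in braces is convex in $\Gamma$ and concave in $(\sigma_i^2)_i$. Hence $Q_{\rm sym}$ is convex, and minimizing it is a convex–concave saddle point problem. For positive diagonal $D$ we have $P(D\Gamma D)=P(\Gamma)-\log\det D$, so the minimizers transform correctly under a change of units.

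**Proposition 2.1.** *$P$ is the smallest convex function that is at least $P_{\rm spc}$ everywhere and equals it on diagonal matrices.*

*Proof.* Taking $\sigma_i=\gamma_{ii}^{-1/2}$ shows $P\ge P_{\rm spc}$, and this choice is optimal for diagonal $\Gamma$. Let $P'$ be another such function and let $D=\operatorname{diag}(\sigma_i^{-2})$. For $0<t\le1$, convexity gives
$$
P'(\Gamma)\ge P_{\rm spc}(D)+\frac{P_{\rm spc}(D+t(\Gamma-D))-P_{\rm spc}(D)}t .
$$
As $t\downarrow0$, the right side tends to the expression in braces in (6). ∎

### 2.4 Computational complexity

A round of Algorithm 1 consists of $p$ independent second-order cone programs. A first-order solver needs only products with $\mathbf Y$ and $\mathbf Y^T$, at a cost of $O(np)$ per row and inner iteration. No $p\times p$ matrix is inverted, and only the $p$ scales are exchanged between rounds. Theorem 3.3 shows that $O(\log(2+V))$ rounds suffice, where
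$$V=\max_js_{jj}\theta_{jj}.$$
The number of inner iterations depends on the solver and may depend on conditioning.

## 3 Convergence Analysis

We first show that Algorithm 1 solves (3). We then bound its scales above and below and derive the statistical rates. Inequalities between vectors are coordinatewise.

### 3.1 Global convergence

**Theorem 3.1.** *Let $S\succeq0$ and $\lambda>0$.*

*(a) The sequence $\sigma^{(k)}$ decreases to a fixed point $\hat\sigma$ of $T$. Every $\sigma\ge0$ with $\sigma\le T(\sigma)$ satisfies $\sigma\le\hat\sigma$.*

*(b) Suppose some $\sigma^-\ge0$ satisfies $\sigma^-<T(\sigma^-)$. Then the convergence is linear, and $Q$ attains its minimum $p+\sum_j\log\hat\sigma_j$. A matrix $\Omega$ is a minimizer if and only if $t_j(\Omega)=1/\hat\sigma_j$ for all $j$ and each $\omega_i/\omega_{ii}$ attains $T_i(\hat\sigma)$.*

The hypothesis of (b) holds with $\sigma^-=0$ whenever $S\succ0$. The proof of Theorem 3.3 verifies it in high dimensions.

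*Proof.* (a) The map $T$ is monotone. Taking $b$ to be the $i$th basis vector gives $T(\sigma)\le\sigma^{(0)}$ for every $\sigma$. Thus $\sigma^{(k)}$ decreases to some $\hat\sigma\ge0$. Exchanging the infima over $k$ and $b$ gives $T(\hat\sigma)=\hat\sigma$. If $\sigma\le T(\sigma)$, then $\sigma\le\sigma^{(0)}$, and by induction $\sigma\le\sigma^{(k)}$ for all $k$.

(b) Let $\hat b_i$ attain $T_i(\hat\sigma)$. Put $A_{ij}=\lambda|\hat b_{ij}|$ for $i\ne j$, and $A_{ii}=0$. Using $\hat b_i$ as a trial vector in (4) gives
$$
T(\sigma)-\hat\sigma\le A(\sigma-\hat\sigma)\qquad\text{for all }\sigma\ge0. \tag{7}
$$
By (a) and monotonicity, $\sigma^-<T(\sigma^-)\le\hat\sigma$. So $u=\hat\sigma-\sigma^-$ is positive, and (7) gives $Au\le\hat\sigma-T(\sigma^-)<u$. The nonnegative matrix $A$ therefore has spectral radius less than one. Linear convergence follows from
$$
0\le\sigma^{(k)}-\hat\sigma\le A^k(\sigma^{(0)}-\hat\sigma). \tag{8}
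$$

For $\Omega$ in the domain of $Q$ we have $\omega_{ii}>0$, and the fixed point equation gives
$$
\|\omega_i\|_S\ge\hat\sigma_i\omega_{ii}-\lambda\sum_{j\ne i}\hat\sigma_j|\omega_{ij}|.
$$
Summing over $i$ and collecting terms by column,
$$
Q(\Omega)\ge\sum_j(\hat\sigma_jt_j-\log t_j)\ge p+\sum_j\log\hat\sigma_j .
$$
Equality holds exactly under the stated conditions. They are met by $\omega_i=w_i\hat b_i$, where $w=(I-A^T)^{-1}(1/\hat\sigma_j)_j$ is positive by the Neumann series. ∎

### 3.2 Statistical rates

We assume that $\|v^TX\|_{\psi_2}\le L\|v\|_\Sigma$ for all $v$. From now on, constants depend only on $L$. The bounds use two pairs of parameters, and any valid choice of them may be made.

**Collinearity $(\alpha,h)$.** Let $\alpha\ge1$, and suppose that
$$
\Sigma=\Sigma_0+\Sigma_1,\qquad\Sigma_0,\Sigma_1\succeq0,\qquad\operatorname{rank}\Sigma_1\le h,\qquad\max_j(\Sigma_0)_{jj}\theta_{jj}\le\alpha. \tag{9}
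$$
There is no bound on the size of $\Sigma_1$. By splitting the spectrum of $R^{-1}$, (9) holds whenever at most $h$ eigenvalues of $R$ are below $1/\alpha$.

**Sparsity $(m,\tau)$.** Choose sets $E_i\ni i$ and put
$$
m=\max_i\max_{s\in[-1,1]^{E_i}}s^TR_{E_iE_i}s,\qquad\tau=\max_i\sum_{j\notin E_i}|r_{ij}|.
$$
Suppose the graph has maximum degree $d$ and at most $\Delta$ triangles through any vertex. Taking $E_i$ to be the closed neighborhood of $i$ gives $\tau=0$ and
$$
1\le m\le\min\{3d+1+2\Delta,\ (d+1)\lambda_{\max}(R)\}.
$$
A positive $\tau$ allows for approximate sparsity. Finally, set
$$\eta=\lambda^2m+\lambda\tau+h/n.$$

All our statements are invariant under a change of units, so in the lemma and the proofs we take $\theta_{jj}=1$. Then $R=\Sigma^{-1}$, $r_i^T\Sigma v=v_i$ and $\|r_i\|_\Sigma=1$. Write $\xi_{ij}=r_i^T(S-\Sigma)r_j$.

**Lemma 3.2.** *There are $C_0\ge1$ and $c_0,C>0$ with the following property. If $\lambda\ge C_0\sqrt{\alpha\log p/n}$ and $\eta\le c_0$, then with probability at least $1-8p^{-2}$, for all $v,i,j$,*
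$$
\|v\|_\Sigma\le2\|v\|_S+\lambda\|v\|_1, \tag{10}
$$
$$
|r_i^T(S-\Sigma)v|\le\tfrac{\lambda}{16}\|v\|_1+\zeta\|v\|_\Sigma, \tag{11}
$$
$$
|\xi_{ij}|\le C\sqrt{\log p/n}\le\zeta, \tag{12}
$$
*where $\zeta=C\sqrt{(h+\log p)/n}\le C\sqrt\eta$.*

The proof is in Supplemental section B.

**Theorem 3.3.** *Under the conditions of Lemma 3.2, with $c_0$ small enough, the following hold with probability at least $1-8p^{-2}$. The program (3) attains its minimum, and*
$$0\le(\sigma^{(k)}_j-\hat\sigma_j)\sqrt{\theta_{jj}}\le(C\sqrt\eta)^k\sqrt V\qquad\text{for all }j,k.$$
*Let $\sigma$ be $\hat\sigma$, or any iterate with $k\ge1+\log_2(1+V)$. Then every output of Algorithm 1 at $\sigma$ satisfies*
$$
\max_j\big|\sigma_j\sqrt{\theta_{jj}}-1\big|\le C\sqrt\eta,\qquad
\max_i\theta_{ii}\Big\|b_i-\frac{\theta_i}{\theta_{ii}}\Big\|_\Sigma^2\le C\eta,
$$
$$
\max_{i,j}|\hat r_{ij}-r_{ij}|\le C\Big(\sqrt{\frac{\log p}n}+\eta\Big). \tag{13}
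$$

In particular, suppose $\tau=0$ and every nonzero $|r_{ij}|$ is at least $\kappa$. Take $\lambda=C_0\sqrt{\alpha\log p/n}$. Under (2), thresholding $\hat r$ at $\kappa/2$ recovers the graph and all its signs.

*Proof.* Work on the event of Lemma 3.2, with $c_0$ small enough that $\zeta\le1/16$. For any vectors $s,v$, Cauchy–Schwarz gives $s^Tv\le\|s\|_R\|v\|_\Sigma$. Hence
$$
\sum_{j\in E_i}|v_j|\le\sqrt m\,\|v\|_\Sigma. \tag{14}
$$
Taking $v=r_i$ shows that
$$\beta:=\lambda\max_i\|r_i\|_1\le\lambda\sqrt m+\lambda\tau\le2\sqrt\eta.$$

Fix $i$ and a vector $v$ whose $i$th coordinate is zero. Write $x=\|v\|_S$ and $y=\lambda\|v\|_1$. Since $r_i^T\Sigma v=0$, inequalities (10), (11) and (14) give
$$
|r_i^TSv|\le\frac y8+2\zeta x,\qquad
\lambda\sum_j\min(|r_{ij}|,|v_j|)\le\sqrt\eta\,(2x+y)+\eta. \tag{15}
$$
Put $\varepsilon=\|r_i\|_S$, so that $|\varepsilon^2-1|\le\zeta$. For $b=r_i+v$ we obtain
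$$
\|b\|_S^2\ge\varepsilon^2+x^2-4\zeta x-y/4. \tag{16}
$$
We also use the scalar inequality
$$
|r+z|\ge|r|+|z|-2\min(|r|,|z|). \tag{17}
$$

(a) *Upper bound on the scales.* The trial vector $r_i$ in (4) gives
$$\|\sigma^{(k+1)}\|_\infty\le1+\zeta+\beta\|\sigma^{(k)}\|_\infty.$$
Therefore
$$\|\sigma^{(k)}\|_\infty\le\frac{1+\zeta}{1-\beta}+\beta^k\sqrt V.$$
As $\beta\le1/2$, this is at most $1+C\sqrt\eta$ for the stated $k$, and also in the limit.

(b) *Lower bound on the scales.* Let $\sigma^-=(\frac12,\dots,\frac12)$. Every feasible $b$ in (4) has the form $r_i+v$ above. By (16),
$$\|b\|_S^2\ge1-\zeta-4\zeta^2-y/4\ge1-2\zeta-y/4.$$
The last quantity is at most one, so it is also a lower bound for $\|b\|_S$. The penalty at $\sigma^-$ is at least $(y-\beta)/2$. Thus
$$T_i(\sigma^-)\ge1-2\zeta-\beta/2>\tfrac12.$$
Theorem 3.1(b) applies, and
$$\sigma^{(k)}\ge\hat\sigma\ge T(\sigma^-)\ge1-C\sqrt\eta.$$

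(c) *The regressions.* We now know that all $\sigma_j\in[\frac12,2]$. Let $b=r_i+v$ attain $T_i(\sigma)$. Comparing it with $r_i$ and using (17) and (15),
$$
\|b\|_S-\varepsilon\le4\sqrt\eta\,(2x+y)+4\eta-\frac y2\le H-\frac{3y}8,\qquad H=8\sqrt\eta\,x+4\eta.
$$
Multiply by $\|b\|_S+\varepsilon$, which lies in $[\varepsilon,2\varepsilon+H]$. This gives
$$\|b\|_S^2-\varepsilon^2\le3H+H^2-y/3.$$
Together with (16),
$$
x^2+\frac y{12}\le4\zeta x+3H+H^2\le C\sqrt\eta\,x+128\eta x^2+C\eta.
$$
For small $c_0$, it follows that $x^2+y\le C\eta$. By (10), $\|v\|_\Sigma^2\le C\eta$.

At $\sigma=\hat\sigma$, the row sums of $A$ are at most $\beta+C\eta\le C\sqrt\eta$. So (8) gives the claimed rate of convergence.

(d) *The partial correlations.* Write $b_i=r_i+v^i$. By (c) and (11), the quantities
$$\|v^i\|_S^2,\qquad\|v^i\|_\Sigma^2,\qquad r_j^T(S-\Sigma)v^i$$
are all $O(\eta)$. Also $|v^i_j|=|r_j^T\Sigma v^i|=O(\sqrt\eta)$ and $\xi_{ij}=O(\sqrt\eta)$. Expanding,
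$$
\nu_i=1+\xi_{ii}+O(\eta),\qquad b_i^TSb_j=r_{ij}+\xi_{ij}+v^i_j+v^j_i+O(\eta).
$$
The terms $v^i_j+v^j_i$ cancel in the numerator of (5), which leaves
$$
\hat r_{ij}=r_{ij}-\xi_{ij}+\tfrac12r_{ij}(\xi_{ii}+\xi_{jj})+O(\eta).
$$
Now (12) gives (13). ∎

The symmetric program has the same regression rate on average over rows. Put $\psi(z)=\min(z,z^2)$.

**Theorem 3.4.** *On the event of Lemma 3.2, with $c_0$ small enough, $Q_{\rm sym}$ attains its minimum. Every minimizer satisfies*
$$\frac1p\sum_i\psi\Big(\frac{\|\gamma_i-\theta_i\|_\Sigma}{\sqrt{\theta_{ii}}}\Big)\le C\eta.$$

The proof is in Supplemental section C.

### 3.3 Choice of the penalty level

None of $\alpha,h,m,\tau$ needs to be known. Compute the regressions at $\hat\sigma$ for each $\lambda=2^{-l}$, $0\le l\le\lceil\log_2n\rceil$. Let $S'$ come from a second, independent sample of size $n$. For each $i$, keep the candidate with the smallest $\|b_i\|_{S'}$. Then evaluate $\nu_i$ and (5) with $S'$.

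**Corollary 3.5.** *Fix any valid parameters, and let $\eta$ correspond to $\lambda=C_0\sqrt{\alpha\log p/n}$. If $\eta\le c_0/4$, then with probability at least $1-9p^{-2}$ this procedure satisfies (13) with $\log(pn)$ in place of $\log p$.*

*Proof.* Some grid value lies in $[\lambda,2\lambda]$. By Theorem 3.3, each row has a candidate $r_i+v$ with $\|v\|_\Sigma^2\le C\eta$.

Condition on the first sample, and put $\zeta'=C\sqrt{\log(pn)/n}$. By inequality (19) below and a union bound, with probability at least $1-p^{-2}$,
$$|u^T(S'-\Sigma)u'|\le\zeta'\|u\|_\Sigma\|u'\|_\Sigma$$
for all $u,u'$ among the $r_i$ and the candidate errors. For small $c_0$ we have $\zeta'\le1/4$, so every candidate obeys
$$
\tfrac12\|v\|_\Sigma^2-C\zeta'^2\le\|r_i+v\|_{S'}^2-\|r_i\|_{S'}^2\le2\|v\|_\Sigma^2+C\zeta'^2.
$$
The selected candidates thus have $\|v\|_\Sigma^2\le C(\eta+\zeta'^2)$. Step (d) now applies with $S'$ and $\eta+\zeta'^2$. ∎

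## 4 Examples & Comparisons

### 4.1 Standardized data

The following example is of the type that motivates [12]. Take Gaussian data with
$$
\Theta=(aa^T+cc^T+\epsilon I_3)\oplus I_{p-3},\qquad a=(1,-2,1)^T,\quad c=(0,1,-1)^T,\quad0<\epsilon\le1.
$$
The first covariance block is $\mathbf 1\mathbf 1^T/(3\epsilon)$ plus a bounded positive semidefinite matrix. So $h=1$, $m\le9$, and $\alpha$ is bounded uniformly in $\epsilon$. Theorem 3.3 gives any fixed accuracy from $O(\log p)$ samples.

Now consider a method whose regression for variable 1 minimizes
$$f(\|b\|_S)+\sum_{j\ne1}\sqrt{s_{jj}}\,|b_j|\qquad\text{subject to }b_1=1,$$
for some nondecreasing $f$. On standardized data, this covers the nodewise lasso, the square-root lasso and the normalized rows of ACCORD, at every positive penalty level.

Fix $n\le p-3$ and let $\epsilon\to0$. The difference of the first two data columns is bounded in probability. It can be interpolated by the last $p-3$ columns with coefficients that are bounded in probability. This gives a feasible $b$ with zero residual and penalty $\sqrt{s_{22}}+O_P(1)$.

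Since $s_{22}\to\infty$ in probability, every minimizer has $|b_2|\le1+o_P(1)$, uniformly in $f$. The true coefficient tends to $-2$. No tuning makes these methods uniformly accurate unless $n\ge p-2$.

### 4.2 The rescaled lasso and minimax rates

The assumption in [12] provides a positive diagonal $D$ with two properties. First, $v^T\Sigma v\ge v^TDv$ on a cone that contains the sparse vectors. Second, $D^{-1/2}\Sigma D^{-1/2}$ has at most $h$ eigenvalues above $\alpha$.

For sparse $\Theta$, taking $v=\theta_j$ gives $D_{jj}\theta_{jj}\le1$. Splitting the spectrum then gives (9) with the same $\alpha$ and $h$. So our class contains the sparse graphical models covered by their assumption. Their theorem also treats regressions on an external response, which we do not consider.

For example, take bounded $\alpha$, $h\le d$, no triangles and $\kappa\asymp d^{-1/2}$. The sufficient sample size falls from $d^3$ to $d^{3/2}$, up to logarithms. The same paper gives evidence that efficient algorithms cannot avoid a factor $d^2$ in general. Its hard instance is a clique, for which $m\asymp d^2$.

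When $\alpha$ is bounded, $\tau=0$, $m=O(d)$ and $h=O(d\log p)$, the smallest admissible $\lambda$ turns (13) into
$$\sqrt{\log p/n}+d\log p/n.$$
For $p\ge d^\nu$ with $\nu>2$, this is already the minimax rate over well-conditioned Gaussian models [8]. Arbitrarily strong collinearity in $O(d\log p)$ directions therefore costs only a constant factor.

## 5 Conclusion

CONCORD obtains convexity by changing the parameter that is estimated, and for almost every precision matrix on a connected graph this removes all the zeros. The change is unnecessary. Partial correlations can be penalized in a convex program, with or without a symmetry constraint. The resulting estimators do not depend on units, and they remain accurate under collinearity that defeats standardized nodewise methods.

The results have limits. They do not cover models with more than order $n$ very small eigenvalues. The bound for the symmetric program is an average over rows, and neither output is guaranteed to be positive definite. We have not evaluated the methods numerically.

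## Supplementary Materials

### A Proof of Theorem 1.1

At $S=\Sigma$ and $\lambda=0$, the CONCORD objective is strongly convex and has a unique minimizer $\Omega(\Sigma)$. With $K=\operatorname{diag}(1/\omega_{ii})$, it solves $\Sigma\Omega+\Omega\Sigma=2K$. Equivalently,
$$
\Omega\Theta+\Theta\Omega=2\Theta K\Theta. \tag{18}
$$
By the implicit function theorem, $\Omega(\Sigma)$ is real analytic. By strong convexity, the penalized minimizer is continuous in $(S,\lambda)$ at $(\Sigma,0)$.

In view of the strong law of large numbers, it suffices to show that each $\omega_{ij}$ is nonzero for almost every $\Theta$, both at $\Sigma$ and at its correlation matrix. These are two analytic functions on the convex cone of positive definite matrices supported on $G$, which is open in its linear span. A nonzero analytic function has a null zero set. So it is enough to find one $\Theta$ in the cone for which $\Sigma$ has unit diagonal and $\omega_{ij}\ne0$.

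Label a shortest path from $i$ to $j$ as $0,1,\dots,k$. Put on it a Gaussian Markov chain with unit variances. Let the first edge have correlation $\rho\in(0,1)$, and let the edge $(l-1,l)$ have correlation $-\epsilon_l$ for $2\le l\le k$. Make all other variables independent with unit variance. They split off from (18).

Treat $\{0,1\}$ as block 1 and the vertices $2,\dots,k$ as singleton blocks. Set
$$
M=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}^{-1},\qquad c=\sqrt{1-\rho^2},\qquad e=(0,1)^T.
$$
At $\epsilon=0$ we have $\Theta=M\oplus I$, $\Omega=cM\oplus I$ and $K=cI\oplus I$. This settles the case $k=1$.

For $k\ge2$, the matrix $\Theta$ is tridiagonal, and its entry on the edge $(l-1,l)$ is $\epsilon_l+O(\epsilon_l^3)$. Changing the sign of $\epsilon_l$ amounts to changing the signs of variables $l,\dots,k$. So for blocks $a<b$, the block $\Omega_{ab}$ is odd in each of $\epsilon_{a+1},\dots,\epsilon_b$. By analyticity,
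$$\Omega_{ab}=(w_{ab}+O(\|\epsilon\|))\,\epsilon_{a+1}\cdots\epsilon_b.$$

Compare the coefficients of this monomial in (18). For $a\ge2$,
$$
2+2w_{a,a+1}=4,\qquad
w_{a,b-1}+2w_{ab}+w_{a+1,b}=2\cdot\mathbf 1\{b=a+2\}\quad(b\ge a+2).
$$
Thus $w_{a,a+1}=1$, and $w_{ab}=0$ for $b\ge a+2$. For $a=1$, the equations become
$$
(M+I)w_{12}=(cM+I)e,\qquad(M+I)w_{13}=e-w_{12},\qquad(M+I)w_{1b}=-w_{1,b-1}\quad(b\ge4).
$$
With $\varphi(z)=z/(1+z)^{k-1}$, their solution is
$$w_{1k}=(-1)^{k-1}(1-c)\,\varphi(M)e+\mathbf 1\{k=2\}\,e.$$
The first coordinate of this vector is
$$
\frac{(-1)^{k-1}(1-c)}2\Big[\varphi\Big(\frac1{1+\rho}\Big)-\varphi\Big(\frac1{1-\rho}\Big)\Big].
$$
As $\rho\uparrow1$, the bracket tends to $-2/3$ if $k=2$, and to $\varphi(1/2)>0$ if $k\ge3$. Fix $\rho$ close to one, and then take the $\epsilon_l$ small and nonzero. This gives $\omega_{ij}\ne0$. ∎

### B Proof of Lemma 3.2

Let $Z=\mathbf Y\Sigma^{-1/2}$ and $W=Z^TZ/n-I$. The rows of $Z$ are isotropic and sub-Gaussian. We use two standard results.

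*Bernstein's inequality* [17, Section 2.8]. For fixed $u,u'$ and $0<t\le n$, with probability at least $1-2e^{-t}$,
$$
|u^TWu'|\le C\|u\|_2\|u'\|_2\sqrt{t/n}. \tag{19}
$$

*The matrix deviation inequality* [18; 17, Section 9.1]. Let $\mathcal U$ be a subset of the unit sphere and let $g$ be standard Gaussian. With probability at least $1-2e^{-t}$,
$$
\sup_{u\in\mathcal U}\big|\|Zu\|_2-\sqrt n\big|\le C\Big(\mathbb E\sup_{u\in\mathcal U}|g^Tu|+\sqrt t\Big). \tag{20}
$$

Since $m,\alpha,C_0\ge1$, we have $(h+\log p)/n\le\eta\le c_0$. So all values of $t$ used below are at most $n$.

The matrix $\Sigma^{-1/2}\Sigma_1\Sigma^{-1/2}$ lies between $0$ and $I$. It is therefore dominated by the orthogonal projector $\Pi$ onto its range, which has rank at most $h$. Let $a_j$ be the $j$th column of $(I-\Pi)\Sigma^{1/2}$. Then $\|a_j\|_2^2\le(\Sigma_0)_{jj}\le\alpha$, and
$$
\Sigma^{1/2}v=\Pi\Sigma^{1/2}v+\sum_jv_ja_j. \tag{21}
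$$

To prove (10), take $\mathcal U=\{\Sigma^{1/2}v:\|v\|_\Sigma=1,\ \lambda\|v\|_1\le1\}$. By (21),
$$\mathbb E\sup_{u\in\mathcal U}|g^Tu|\le\sqrt h+\lambda^{-1}\sqrt{2\alpha\log(2p)}.$$
Apply (20) with $t=2\log p$. For large $C_0$ and small $c_0$, it gives $\|v\|_S\ge\frac12\|v\|_\Sigma$ whenever $\lambda\|v\|_1\le\|v\|_\Sigma$. For all other $v$, (10) is immediate.

Next, the vectors $u_i=\Sigma^{1/2}r_i$ have unit length. Apply (19) with $t=4\log p$ to all pairs $(u_i,u_j)$ and $(u_i,a_j)$. This gives (12), and also $|u_i^TWa_j|\le\lambda/16$ for large $C_0$.

Finally, take a $\frac12$-net of the unit sphere in the range of $\Pi$, with at most $5^h$ points. Apply (19) with $t=h\log5+3\log p$ to each $u_i$ and each net point. This gives $\|\Pi Wu_i\|_2\le\zeta$ for all $i$.

Since $r_i^T(S-\Sigma)v=u_i^TW\Sigma^{1/2}v$, (21) now yields (11). The total failure probability is at most $8p^{-2}$. ∎

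### C Proof of Theorem 3.4

Let $\Gamma$ satisfy $Q_{\rm sym}(\Gamma)\le Q_{\rm sym}(R)$. Write
$$\gamma_{ii}=1+\delta_i,\qquad\gamma_i=(1+\delta_i)r_i+v^i,$$
so that $v^i_i=0$. Put $x_i=\|v^i\|_S$, $y_i=\lambda\|v^i\|_1$ and $\beta_i=\lambda\sum_{j\ne i}|r_{ij}|\le\beta\le2\sqrt\eta$.

(a) *The loss.* Expanding the square and using (12) and (15),
$$
\frac{\|\gamma_i\|_S^2}{2\gamma_{ii}}-\frac{\|r_i\|_S^2}2
\ge\frac{\delta_i}2+\frac{x_i^2}{2(1+\delta_i)}-\frac{y_i}8-2\zeta x_i-\frac\zeta2|\delta_i|. \tag{22}
$$

(b) *Upper bound on $P(R)$.* Using $\sigma_i\sigma_j\le(\sigma_i^2+\sigma_j^2)/2$ in (6),
$$
P(R)\le-\frac12\sum_i\log(1-2\beta_i)\le\sum_i\beta_i+Cp\eta. \tag{23}
$$

(c) *Lower bound on $P(\Gamma)$.* In (6), take
$$\sigma_i^2=1-u_i,\qquad u_i=\tfrac14\operatorname{sign}(\delta_i)\min(|\delta_i|,1).$$
Since $\log(1-u)+u\ge-u^2$ for $|u|\le1/4$,
$$
\log\sigma_i+\frac{1-\sigma_i^2\gamma_{ii}}2
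=\frac{\log(1-u_i)+u_i-\delta_i+u_i\delta_i}2
\ge-\frac{\delta_i}2+\frac3{32}\psi(|\delta_i|).
$$
By (17), for $j\ne i$,
$$
|\gamma_{ij}|\ge|r_{ij}|+|v^i_j|-2\min(|r_{ij}|,|v^i_j|)-|\delta_i||r_{ij}|.
$$
We have $\sigma_i\sigma_j\in[\frac34,\frac54]$ and $\sigma_i\sigma_j\ge1-|u_i|-|u_j|$. Multiply the last display by $\lambda\sigma_i\sigma_j$, sum, and use (15). This gives
$$
P(\Gamma)\ge\sum_i\Big[\beta_i-\frac{\delta_i}2+\frac3{32}\psi(|\delta_i|)+\frac34y_i-C\sqrt\eta\,(x_i+y_i+|\delta_i|)-C\eta\Big]. \tag{24}
$$

(d) *Combining the bounds.* Put $z_i=x_i+|\delta_i|$. For small $c_0$, (22)–(24) imply
$$
\sum_i\Big[\frac{x_i^2}{2(1+\delta_i)}+\frac3{32}\psi(|\delta_i|)+\frac{y_i}2-C\sqrt\eta\,z_i\Big]\le Cp\eta.
$$
If $|\delta_i|\ge x_i$, then $\psi(|\delta_i|)\ge\psi(z_i)/4$. Otherwise,
$$\frac{x_i^2}{2(1+\delta_i)}\ge\frac{x_i^2}{2(1+x_i)}\ge\frac{\psi(z_i)}{16}.$$
In both cases, the first two terms sum to at least $\psi(z_i)/50$.

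For small $c_0$, we also have $C\sqrt\eta\,z\le\psi(z)/100+C'\eta$ for all $z\ge0$. Hence
$$\sum_i[\psi(z_i)+y_i]\le Cp\eta.$$
By (10), $\|\gamma_i-r_i\|_\Sigma\le2z_i+y_i$. Since $\psi(2z+y)\le16\psi(z)+4y$, the claimed bound follows.

The bound holds on the whole level set $\{Q_{\rm sym}\le Q_{\rm sym}(R)\}$, so this set is bounded. On it, the inequality $P(\Gamma)\ge-\frac12\sum_i\log\gamma_{ii}$ keeps the diagonal away from zero. As $Q_{\rm sym}$ is lower semicontinuous, its minimum is attained. ∎
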